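\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tth}{\bm{\theta}}
\newcommand{\Sk}{\mathcal{S}_k}
\newcommand{\Sr}{\mathcal{S}_r}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Convergence Rates of Age-Aware Edge-Blind\\ Federated Learning via Record Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the age-aware edge-blind over-the-air federated learning algorithm of Elshazly and Arafa. Its multi-antenna server finds the $r$ largest of the $d$ entries in a buffer of past updates and requests the $k$ oldest of them (AgeTop-$k$). For strongly convex losses, the known bound on the optimality gap stays above a positive constant for every learning rate. We prove that, with a suitable learning rate and power scaling, the same algorithm converges to the minimizer. This holds for any number of antennas, with heterogeneous data, and without bounded gradients. The key fact is that the $d-r$ excluded coordinates always hold the smallest values ever written to the buffer. For $T$ rounds and condition number $\kappa\ge4$, we show that (i) a non-monotone learning rate gives the optimal rate $O(1/T)$, with an explicit constant; (ii) decreasing learning rates give $O(T^{-p})$ for every $p<2/\kappa$; and (iii) on a quadratic loss with large $\kappa$, no non-increasing learning rate has an exponent above roughly $8d/((d-r)\kappa)$. The best exponent for non-increasing learning rates is therefore $\Theta(1/\kappa)$ whenever $r/d$ is bounded away from one.
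\end{abstract}

\section{Introduction}

In federated learning (FL) \cite{mcmahan}, clients train a shared model by sending updates to a parameter server (PS). Over-the-air (OTA) aggregation lets the wireless channel add these updates. If the PS has several antennas and knows the sum of the channel gains, the clients need no channel state information \cite{blind,ortho}. When every coordinate is sent in every round, scaling the signals up as the updates shrink gives an $O(1/T)$ optimality gap for strongly convex losses \cite{cotaf,ortho,charge}.

A single OFDM symbol carries only a few coordinates, so the PS has to choose among them. The rAge-$k$ rule \cite{ragek} takes the $k$ oldest of the $r$ largest entries of a client's current gradient. An OTA server cannot see that gradient, and AgeTop-$k$ \cite{du} ranks a buffer of previously received values instead. FAIR-$k$ \cite{fairk} is a different rule, which keeps all ages bounded by reserving subcarriers for the oldest coordinates.

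The closest works to this one are \cite{source} and \cite{du}. Elshazly and Arafa \cite{source} combine AgeTop-$k$ with the receiver of \cite{blind} and bound the optimality gap for strongly convex losses. Du, Li and Yang \cite{du} bound the gradient norm for a single-antenna PS. Neither bound tends to zero. Both analyses import the compression inequality of \cite{ragek}, which concerns selection from the current vector and not from a stale buffer. Both also assume bounded gradients and a bounded ratio between the largest and the $r$-th largest magnitude. We know of no earlier proof that AgeTop-$k$ with $r<d$ reaches the minimizer.

In this paper, we keep the selection rule, the receiver and the model update of \cite{source}, and analyze the buffer directly. The candidate set changes only when a received value is among the $d-r$ smallest seen so far, that is, at a record time in the sense of \cite{yao}. Theorem~\ref{thm:flush} creates records through the learning rate and replaces the bound of \cite[Theorem~1]{source} by $O(1/T)$. Under a polynomially decaying learning rate, records occur only logarithmically often. Theorems~\ref{thm:mono} and~\ref{thm:conv} show that convergence survives, but with an exponent of order $1/\kappa$.

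\section{System Model}

We recall Algorithm~1 of \cite{source} and fix the details that it leaves open.

\subsection{Federated Learning Model}

There are $M$ clients with finite datasets and losses $F_m:\mathbb{R}^d\to\mathbb{R}$. Since the channel forms an unweighted average, we take equal dataset sizes, so that $F=\frac1M\sum_mF_m$. Let $\tth^\star$ minimize $F$, with value $F^*$. In round $t$, client $m$ sets $\tth_m^1(t)=\tth(t)$ and computes
\begin{equation}
\tth_m^{i+1}(t)=\tth_m^i(t)-\eta(t)\nabla F_m\big(\tth_m^i(t),\xi_m^i(t)\big),\qquad i\in[\tau],
\end{equation}
where $0<\eta(t)\le1$. The mini-batches $\xi_m^i(t)$ are independent, with a fixed distribution for each client. The local update is $\Delta\tth_m(t)=\tth_m^{\tau+1}(t)-\tth(t)$.

\subsection{Age-Aware Over-the-Air Communication Model}

Let $k\le r<d$ with $k$ even, and put $q=d-r$ and $W=\lceil d/k\rceil$. The PS stores a buffer $\bm w(t)\in\mathbb{R}^d$ and an age for each coordinate. The \emph{candidates} $\Sr(t)$ are the $r$ coordinates with the largest $|w_j(t)|$. The \emph{selected} set $\Sk(t)$ consists of the $k$ oldest candidates. Ties are broken by index. We call the coordinates in $\Q(t)=[d]\setminus\Sr(t)$ \emph{frozen}, and write $\lambda_t=\max_{j\in\Q(t)}|w_j(t)|$. The initial buffer is any fixed vector with no zero entry.

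Client $m$ restricts $\Delta\tth_m(t)$ to $\Sk(t)$, obtaining $\bm u_m(t)\in\mathbb{R}^k$. It packs this vector, in index order, into the real and imaginary parts of $k/2$ symbols, and multiplies them by
\begin{equation}\label{eq:alpha}
\alpha_t=\frac{\sqrt{\bar P}}{\max\{\tau\eta(t)G_0,\ \max_m\norm{\bm u_m(t)}\}},
\end{equation}
where $G_0>0$ is arbitrary. This is the scaling used in the experiments of \cite{source}, with a cap that keeps it finite. It meets the power constraint $\norm{\alpha_t\bm u_m(t)}^2\le\bar P$ in every round.

The PS has $N\ge1$ antennas. On one subcarrier, let $v_m\in\mathbb{C}$ be the unscaled symbol of client $m$, let $\bm h_m\sim\mathcal{CN}(\bm0,\sigma_h^2\bm I_N)$ be its channel, and let $\bm z\sim\mathcal{CN}(\bm0,\sigma_z^2\bm I_N)$ be the noise, with $\sigma_h,\sigma_z>0$. Gains and noises are independent across clients, subcarriers and rounds. Maximum-ratio combining with $\bm h_\Sigma=\sum_m\bm h_m$ gives
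\begin{equation}\label{eq:mrc}
y=\frac{\bm h_\Sigma^{\mathsf H}\big(\alpha_t\sum_m\bm h_mv_m+\bm z\big)}{\alpha_tNM\sigma_h^2}.
\end{equation}
The PS unpacks these outputs into a vector $\bm X(t)\in\mathbb{R}^d$ supported on $\Sk(t)$, and sets
\begin{equation}
\tth(t+1)=\tth(t)+\bm X(t),\qquad
w_j(t+1)=\begin{cases}X_j(t),&j\in\Sk(t),\\ w_j(t),&j\notin\Sk(t).\end{cases}
\end{equation}
The ages of the selected coordinates are reset to zero, and all other ages increase by one.

\section{Convergence Analysis}

We first describe the selection rule and the channel, and then prove the three rates.

\subsection{Preliminaries}

\noindent\textbf{Assumption 1:} Each $F_m$ is $L$-smooth.

\noindent\textbf{Assumption 2:} Each $F_m$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

\noindent\textbf{Assumption 3:} The gradient error $\nabla F_m(\tth,\xi)-\nabla F_m(\tth)$ has mean zero and mean squared norm at most $\sigma^2$, for all $m$ and $\tth$.

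\noindent\textbf{Assumption 4 (for Theorem~\ref{thm:mono} only):} Each $\nabla F_m(\cdot,\xi)$ is Lipschitz, with an arbitrary constant.

\smallskip
Assumptions 1--3 are among those of \cite{source}. There are finitely many mini-batches, so Assumption~3 makes the gradient errors uniformly bounded.

\smallskip
\noindent\textbf{Definition:} Let $\nabla_S$ be the gradient restricted to $S\subseteq[d]$. Let $\sigma_k^2\le\sigma^2$ bound the mean squared gradient error on any $k$ coordinates, and let $G_k=\max_{m,|S|=k}\norm{\nabla_SF_m(\tth^\star)}$. The \emph{effective noise} is
\begin{equation}
V=\frac{\sigma_k^2}{M\tau}+\frac{G_k^2+\sigma_k^2/\tau}{N}
+\frac{k\sigma_z^2}{2\bar PNM\sigma_h^2}\Big(G_0^2+2G_k^2+\frac{2M\sigma_k^2}{\tau}\Big).
\end{equation}

We write
\[
f_t=F(\tth(t))-F^*,\quad \psi_t=1+f_t,\quad
g_k(t)=\norm{\nabla_{\Sk(t)}F(\tth(t))}^2,\quad g_r(t)=\norm{\nabla_{\Sr(t)}F(\tth(t))}^2 ,
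\]
and use $2\mu f_t\le\norm{\nabla F(\tth(t))}^2\le2Lf_t$. The history before round $t$ is $\F_t$; it determines $\Sk(t)$. The mini-batches and channel gains of round $t$ are denoted by $\omega_t$. The positive constants $C,c$, and those in $O(\cdot)$, may depend on the instance but not on time. An \emph{entry} is an initial buffer value or a received value $X_j(t)$ with $j\in\Sk(t)$. Entries are compared by magnitude. Almost surely, only initial entries can be tied.

\begin{lemma}\label{lem:sel}
(a) The coordinates in $\Q(t)$ hold the $q$ smallest of all entries created before round $t$.
(b) Every coordinate in $\Sr(t)$ is selected in one of the rounds $t,\dots,t+W-1$.
\end{lemma}

\begin{proof}
Part (a) is true at $t=0$. Suppose it is true at $t$. The $q$ smallest entries created before round $t+1$ are then among the $q$ frozen entries and the $k$ new ones. All of these are in $\bm w(t+1)$, since frozen entries are not overwritten. This proves (a).

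By (a), a candidate $j$ remains a candidate until it is selected. A coordinate selected ahead of $j$ becomes younger than $j$, so it cannot be preferred to $j$ again. Thus $j$ is passed over at most $\lfloor(d-1)/k\rfloor=W-1$ times.
\end{proof}

Part (a) explains the condition on the initial buffer: if $\bm w(0)=\bm0$, then $q$ coordinates are never trained. In the next two lemmas, $\eta=\eta(t)$ is treated as given.

\begin{lemma}\label{lem:ch}
For each subcarrier, let $R=\norm{\bm h_\Sigma}^2/(NM\sigma_h^2)$, a Gamma variable with shape $N$ and mean $1$.

(a) Given $\F_t$ and $\omega_t$, the entries of round $t$ are independent, and $X_j(t)\sim\mathcal N(\bar X_j,s_j^2)$. Here
\begin{equation}\label{eq:gauss}
s_j^2=\frac{R\sigma_z^2}{2\alpha_t^2NM\sigma_h^2},\qquad
\frac{\bar X_j}{s_j}\ \text{ is the real or imaginary part of }\ 
\frac{\sqrt2\,\bm h_\Sigma^{\mathsf H}\sum_m\bm h_m\alpha_tv_m}{\sigma_z\norm{\bm h_\Sigma}} .
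\end{equation}
In particular, for $j\in\Sk(t)$ and $x>0$,
\begin{equation}\label{eq:small}
\PP\big(|X_j(t)|\le x\mid\F_t\big)\le Cx/\eta .
\end{equation}

(b) Let $\bar v=\frac1M\sum_mv_m$. Given $\F_t$ and the mini-batches, $y=R\bar v+\sqrt R\,\zeta$, where $\zeta$ is independent of $R$ and
\[
\zeta\sim\mathcal{CN}\Big(0,\ \frac{\sum_m|v_m-\bar v|^2}{NM}+\frac{\sigma_z^2}{\alpha_t^2NM\sigma_h^2}\Big).
\]
\end{lemma}

\begin{proof}
Formula \eqref{eq:gauss} is read off from \eqref{eq:mrc}. By \eqref{eq:alpha}, $s_j\ge c\eta\sqrt R$. Since $\E R^{-1/2}<\infty$, \eqref{eq:small} follows. For (b), write $\sum_m\bm h_mv_m=\bm h_\Sigma\bar v+\sum_m\bm h_m(v_m-\bar v)$. The last sum and $\bm h_\Sigma$ are jointly circular Gaussian and uncorrelated, hence independent. Now condition on $\bm h_\Sigma$ in \eqref{eq:mrc}.
\end{proof}

\begin{lemma}\label{lem:desc}
We have $\norm{\bm X(t)}\le C\eta\sqrt{\psi_t}\,\Xi_t$, where $\Xi_t\ge1$ is independent of $\F_t$ and has a fixed law with all moments finite. Moreover,
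\begin{equation}\label{eq:desc}
\E[f_{t+1}\mid\F_t]\le f_t-\tau\eta\,g_k(t)+\tfrac L2\tau^2\eta^2V+C\eta^2\big(\sqrt{f_t\psi_t}+\eta\psi_t\big).
\end{equation}
If $\eta(t)$ is bounded by a deterministic square-summable sequence, then every moment of $f_t$ is bounded in $t$.
\end{lemma}

\begin{proof}
Mini-batch gradients at $\tth$ have norm at most $C(1+\norm{\tth-\tth^\star})$. So the local iterates stay within $C\eta\sqrt{\psi_t}$ of $\tth(t)$, and both $\norm{\bm u_m}$ and $1/\alpha_t$ are at most $C\eta\sqrt{\psi_t}$. The first claim follows from \eqref{eq:mrc}, with $\Xi_t$ equal to one plus the sum of the squared moduli of the gains and noises of round $t$.

Let $S=\Sk(t)$, and let $\bm e_m$ be the sum of the $\tau$ gradient errors of client $m$ on $S$. Given $\F_t$, the $\bm e_m$ are independent and centered, with $\E\norm{\bm e_m}^2\le\tau\sigma_k^2$. By smoothness,
\begin{align}
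\bm u_m&=-\eta\big(\tau\nabla_SF_m(\tth(t))+\bm e_m\big)+O(\eta^2\sqrt{\psi_t})\label{eq:u1}\\
&=-\eta\big(\tau\nabla_SF_m(\tth^\star)+\bm e_m\big)+O(\eta\sqrt{f_t}+\eta^2\sqrt{\psi_t}).\label{eq:u2}
\end{align}
Given also the mini-batches, Lemma~\ref{lem:ch}(b) shows that $\bm X(t)$ has mean $\bar{\bm u}=\frac1M\sum_m\bm u_m$ on $S$. As in \cite{blind}, its mean squared norm is
\[
\norm{\bar{\bm u}}^2+\frac{\sum_m\norm{\bm u_m}^2}{NM}+\frac{k\sigma_z^2}{2\alpha_t^2NM\sigma_h^2}.
\]
Insert \eqref{eq:alpha} and \eqref{eq:u2}, and use $\sum_m\nabla F_m(\tth^\star)=\bm0$ and $\max_m\norm{\bm e_m}^2\le\sum_m\norm{\bm e_m}^2$. This gives
\[
\E[\norm{\bm X(t)}^2\mid\F_t]\le\tau^2\eta^2V+C\eta^2(\sqrt{f_t\psi_t}+\eta\psi_t).
\]
Now \eqref{eq:desc} follows from \eqref{eq:u1} and $f_{t+1}\le f_t+\langle\nabla F(\tth(t)),\bm X(t)\rangle+\frac L2\norm{\bm X(t)}^2$.

The last inequality also gives $\psi_{t+1}\le\psi_t(1+Y)$, with $\E[Y\mid\F_t]\le C\eta^2$ and $|Y|\le C\eta\Xi_t^2$. Expanding the power, $\E[\psi_{t+1}^n\mid\F_t]\le(1+C_n\eta^2)\psi_t^n$ for each integer $n\ge1$. This bounds the moments.
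\end{proof}

\subsection{Convergence Rate}

A round with a very small learning rate barely moves the model, but its entries displace the frozen ones. We call such a round a \emph{flush}.

\begin{theorem}\label{thm:flush}
Let $H=2\lceil q/k\rceil-1+W\le3\lceil d/k\rceil$, and let
\[
\bar\eta_t=\frac{4H}{\mu\tau(t+t_0)},\qquad t_0=4H\max\Big\{1,\frac1{\mu\tau}\Big\}.
\]
In round $t$, an independent fair coin sets $\eta(t)=\bar\eta_t$ or, for a flush, $\eta(t)=e^{-t^2}\bar\eta_t$. Under Assumptions 1--3,
\begin{equation}
\E[F(\tth(T))]-F^*\le\frac{4LH^2V}{\mu^2T}+O(T^{-3/2}).
\end{equation}
\end{theorem}

\begin{proof}
Put $\bar f_t=\E f_t$, $\Lambda=4LH^2V/\mu^2$ and $n=\lceil q/k\rceil$. Consider the window of rounds $t,\dots,t+H-1$, with $t$ large.

Let $E_t$ be the event that all entries created before round $t$ exceed $e^{-t^2+t}$, and that all entries of flushes in the window are below $e^{-t^2+t}$. The earlier learning rates are at least $e^{-(t-1)^2}\bar\eta_t$. So \eqref{eq:small}, Lemma~\ref{lem:desc} and Markov's inequality give $\PP(E_t^c)\le Ct^2e^{-t}$.

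With probability $1/2$, independently of $\F_t$, at least $n$ of the first $2n-1$ rounds of the window are flushes. If this happens and $E_t$ holds, Lemma~\ref{lem:sel}(a) shows that no entry created before round $t$ is frozen at time $t+2n-1$. A coordinate not yet selected in the window is then a candidate. By Lemma~\ref{lem:sel}(b), every coordinate is selected in the window. Using Cauchy--Schwarz on $E_t^c$, we get
\begin{equation}\label{eq:cover}
\sum_{i=0}^{H-1}\E\norm{\nabla_{\Sk(t+i)}F(\tth(t))}^2\ge\mu\bar f_t-Cte^{-t/2}.
\end{equation}

The coin of a round is independent of that round's selection. Averaging \eqref{eq:desc} over the coin gives
\[
\bar f_{t+1}\le\bar f_t-\frac{2H}{\mu t}\E g_k(t)+\frac\Lambda{t^2}+\frac C{t^2}\Big(\sqrt{\bar f_t}+\frac1t\Big).
\]
For $i<H$, Lemma~\ref{lem:desc} gives $\E\norm{\tth(t+i)-\tth(t)}^2\le C/t^2$. Hence $\bar f_{t+i}\le C(\bar f_t+t^{-2})$, and $\E g_k(t+i)$ is at least the $i$-th term in \eqref{eq:cover} minus $C\sqrt{\bar f_t}/t$. Sum over the window and use $2\sqrt{\bar f_t}\le t^{1/2}\bar f_t+t^{-1/2}$:
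\begin{equation}\label{eq:rec}
\bar f_{t+H}\le\Big(1-\frac{2H}t+\frac C{t^{3/2}}\Big)\bar f_t+\frac{H\Lambda}{t^2}+\frac C{t^{5/2}}.
\end{equation}
Let $\varphi(t)=\Lambda/t+\Lambda' t^{-3/2}$. If $\bar f_t\le\varphi(t)$, the right side of \eqref{eq:rec} is at most
\[
\varphi(t)+H\varphi'(t)-\big(H\Lambda'/2-C\Lambda' t^{-1/2}-C\big)t^{-5/2}.
\]
The bracket is positive once $t$ and $\Lambda'$ are large, and $\varphi(t)+H\varphi'(t)\le\varphi(t+H)$ by convexity. Increase $\Lambda'$ to cover $H$ consecutive starting times, and apply induction.
\end{proof}

\noindent\textbf{Remark 1:} This schedule obeys the condition $\eta(t)\le\min\{1,1/(\mu\tau)\}$ of \cite[Theorem~1]{source}. The bound there is $\frac L2b_T$, where $b_0=\norm{\tth(0)-\tth^\star}^2$ and $b_{t+1}=D(t)b_t+Q(t)$. Its coefficients satisfy $D(t)\ge2(1-\mu\tau\eta(t))$ and $Q(t)\ge2\tau^2\eta^2(t)G^2$, with $G$ the assumed gradient bound. Separating the cases $\mu\tau\eta(t)\le1/2$ and $\mu\tau\eta(t)>1/2$ gives $b_T\ge\min\{b_0,G^2/(2\mu^2)\}$. This holds for every $T$, learning rate and power scaling.

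\smallskip
\noindent\textbf{Remark 2:} The order $1/T$ is optimal for this algorithm. Let $\tau=1$, let $\eta(t)$ be independent of $\F_t$, and put $x_t=\E\norm{\tth(t)-\tth^\star}^2$, which is positive for $t\ge1$. Lemma~\ref{lem:ch} gives
\[
x_{t+1}\ge x_t-2Lx_t\E\eta(t)+c\,\E\eta^2(t)\ge x_t-Cx_t^2 .
\]
If $x_t\to0$, then eventually $1/x_{t+1}\le1/x_t+2C$, so $\E f_t\ge c/t$.

\smallskip
\noindent\textbf{Remark 3:} The coin is needed only for the constant. Suppose instead that every $(W+1)$-th round is a flush. By \eqref{eq:small} and Lemma~\ref{lem:desc}, outside an event of exponentially small probability, only flushes change the frozen set in a window of fixed length near $t$. Each candidate is selected in the $W$ ordinary rounds after a flush, and $n$ flushes release all coordinates frozen before them. So the $H'=(n+1)(W+1)$ rounds after a flush select every coordinate in an ordinary round. With $H'$ in place of $H$ and a larger $\Lambda$, \eqref{eq:rec} holds for these windows and again gives $O(1/T)$.

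\subsection{Decreasing Learning Rates}

Without flushes, frozen coordinates are released only when the channel happens to produce a very small entry. We show that each such event acts like one step of randomized coordinate descent \cite{nesterov} on the frozen set. The product of the frozen magnitudes keeps count of these steps.

\begin{theorem}\label{thm:mono}
Let Assumptions 1--4 hold with $\kappa\ge4$, which can always be arranged by enlarging $L$. Let $\eta(t)=\eta_0(t+1)^{-a}$, with $0<\eta_0\le1$ and $3/4\le a<1$. Then
\begin{equation}
\E[F(\tth(T))]-F^*=O(T^{-p})\qquad\text{for every }p<\frac{1+a}\kappa .
\end{equation}
\end{theorem}

\begin{proof}
Fix $0<b<1/\kappa$. Put $\beta=b/q$ and $\varsigma=(1+a)b<1/2$, and take $\delta>0$ with $\varsigma+4\delta<1/2$. Define
\[
Z_t=\prod_{j\in\Q(t)}|w_j(t)|^{-\beta},\qquad
\Phi_t=\min\{F(\bm x)-F^*:\ x_j=\theta_j(t)\text{ for all }j\in\Q(t)\}.
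\]
Let $J_t$ be the event that round $t$ creates an entry below $\lambda_t$. By Lemma~\ref{lem:sel}, $Z_t$ is non-decreasing, and $Z_t$ and $\Phi_t$ change only on $J_t$. On $J_t$, the frozen coordinate $j^*$ with $|w_{j^*}(t)|=\lambda_t$ is released.

Throughout, $t$ is large. We write $x_t\preceq y_t$ if $x_t-y_t$ is bounded above by a summable nonnegative sequence. Call $Y_t\ge0$ \emph{tame} if each of its moments is bounded in $t$. By Lemma~\ref{lem:desc}, the variables $\psi_t$, $|f_{t+1}-f_t|/\eta(t)$ and $\norm{\tth(t+i)-\tth(t)}/\eta(t)$ for $i\le W$ are tame.

\emph{Step 1: Rare events.} By \eqref{eq:small}, $\PP(\min_j|w_j(t)|\le x)\le Ct^{1+a}x$. Since $Z_t\le(\min_j|w_j(t)|)^{-b}$ and $4b<1$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\E[Z_{t+1}Y_t;E]\le Ct^{\varsigma}\,\PP(E)^{3/4}\quad\text{for tame }Y_t\text{ and any event }E.
\end{equation}
In particular, $t^{-3/2}\E[Z_{t+1}Y_t]\preceq0$. This covers all terms with a factor $\eta^2(t)$ or $\bar\lambda_t\triangleq t^{-1-a+\delta}$.

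Consider a round $t'\in[t/2,t)$ with $f_{t'}\le t^\delta$. With probability at least $c$, its gains are bounded by a constant and all its variables $R$ exceed $1/2$. Then \eqref{eq:gauss} gives $|\bar X_j|/s_j\le C$ and $ct^{-a}\le s_j\le Ct^{-a+\delta/2}$. So, given $\F_{t'}$, the round creates an entry below $\bar\lambda_t$ with probability at least $ct^{-1+\delta/2}$. If $q$ rounds do so, then $\lambda_t\le\bar\lambda_t$. A Chernoff bound and the moment bounds on $f_{t'}$ now show that $\PP(\lambda_t>\bar\lambda_t)$ decays faster than any power of $t$. Also, by \eqref{eq:small},
\begin{equation}\label{eq:J}
\PP(J_t\mid\F_t)\le Ct^{-1+\delta}\quad\text{on }\{\lambda_t\le\bar\lambda_t\}.
\end{equation}

Let $\mathcal G_t$ be the event that $\lambda_t\le\bar\lambda_t$ and that, in rounds $0,\dots,t$,
\begin{itemize}
\item every $R$ is at least $t^{-2+4\delta}$;
\item every channel gain and every $(X_j-\bar X_j)/s_j$ has modulus at most $\ln t$.
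\end{itemize}
We have $\PP(R<x)\le Cx$. A small $R$ thus has probability $O(t^{-2+4\delta})$ in round $t$, and $O(t^{-1+4\delta})$ in the earlier rounds. Combining the latter with \eqref{eq:J}, and using Gaussian tails, gives $\PP(J_t\setminus\mathcal G_t)\le Ct^{-2+5\delta}$. By \eqref{eq:holder},
\begin{equation}\label{eq:bad}
\E[Z_{t+1}Y_t;J_t\setminus\mathcal G_t]\preceq0\quad\text{for tame }Y_t.
\end{equation}
On $\mathcal G_t$, \eqref{eq:gauss} and $|\alpha_tv_m|\le\sqrt{\bar P}$ show that all entries of rounds $0,\dots,t$ satisfy
\begin{equation}\label{eq:flat}
\lambda_t/s_j\le Ct^{-\delta},\qquad (|\bar X_j|+|X_j|)/s_j\le C\ln t .
\end{equation}

\emph{Step 2: Growth of $Z_t$.} Condition on values of $\F_t$ and $\omega_t$ compatible with $\mathcal G_t$. By \eqref{eq:flat}, the density of each new entry is constant on $[-\lambda_t,\lambda_t]$ up to a factor $1+o(1)$, and this interval has probability $\pi_j=o(1)$. A new entry can only replace one of magnitude at most $\lambda_t$, so
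\[
Z_{t+1}/Z_t\le\prod_{j\in\Sk(t)}\max\{1,\lambda_t/|X_j(t)|\}^\beta .
\]
The entries are independent and $\int_0^1u^{-\beta}du=1/(1-\beta)$. Hence the conditional mean of this product times $\bm1_{J_t}$ is $(1+o(1))\sum_j\pi_j/(1-\beta)$, while $J_t$ has conditional probability $(1+o(1))\sum_j\pi_j$. All $o(1)$ terms are uniform. With \eqref{eq:bad}, for tame $\F_t$-measurable $Y_t$,
\begin{equation}\label{eq:growth}
\E[Z_{t+1}Y_t;J_t]\preceq\frac{1+o(1)}{1-\beta}\,\E[Z_tY_t;J_t].
\end{equation}

\emph{Step 3: The released coordinate is nearly uniform.} We claim that
\begin{equation}\label{eq:unif}
\frac{1-o(1)}q\,\E\big[Z_{t+1}\norm{\nabla_{\Q(t)}F(\tth(t))}^2;J_t\big]\preceq
\E\big[Z_{t+1}|\nabla_{j^*}F(\tth(t))|^2;J_t\big].
\end{equation}
Fix $\omega_0,\dots,\omega_t$. The run is then a function of the list $\bm x\in\mathbb{R}^{k(t+1)}$ of received entries. The density $\varrho(\bm x)$ of this list is the product of the Gaussian densities in Lemma~\ref{lem:ch}(a). Let $\Omega$ be the set of lists without ties for which no initial entry is frozen at time $t$. For large $t$, it contains $\mathcal G_t$ up to a null set.

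Number the $q$ entries frozen at time $t$ by their positions in the list. For a permutation $\pi$ of $[q]$, let $T_\pi$ permute their signed values. These entries remain smaller than all others created before round $t$, and the order of the others is unchanged. By Lemma~\ref{lem:sel}(a) and induction on time, $T_\pi$ changes no frozen set and no selected set up to time $t$. It also preserves $J_t$ and $Z_{t+1}$. It is a bijection of $\Omega$ that acts piecewise as a coordinate permutation, so it preserves Lebesgue measure.

Next we compare densities on $\mathcal G_t$. The map $T_\pi$ moves each $\tth(t')$ with $t'\le t$ by at most $2\sqrt q\,\lambda_t$. By Assumption~4, $\bm u_m(t')/\eta(t')$ is $C$-Lipschitz in $\tth(t')$. Since $G_0>0$, so are $\ln\alpha_{t'}$ and $\alpha_{t'}\bm u_m(t')$. By \eqref{eq:gauss} and \eqref{eq:flat}, each of $\ln s_j$, $\bar X_j/s_j$ and $X_j/s_j$ changes by at most $C\lambda_t\ln t$. For the $q$ permuted entries, $X_j/s_j$ changes by at most a further $Ct^{-\delta}$. Therefore
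\[
|\ln\varrho(T_\pi\bm x)-\ln\varrho(\bm x)|\le C\big(t\bar\lambda_t\ln^2t+t^{-\delta}\ln t\big)=o(1).
\]
For $Y=Z_{t+1}|\nabla_{j^*}F(\tth(t))|^2\bm1_{J_t}$, it follows that
\[
\int Y\varrho\ \ge\int_\Omega(Y\circ T_\pi)(\varrho\circ T_\pi)\ \ge(1-o(1))\int_{\mathcal G_t}(Y\circ T_\pi)\,\varrho .
\]
Averaging over $\pi$ makes $j^*$ uniform on $\Q(t)$. The shift of $\tth(t)$ changes each squared partial derivative by at most $C\bar\lambda_t\psi_t$. Integrate over $\omega_0,\dots,\omega_t$ and apply \eqref{eq:holder} and \eqref{eq:bad} to obtain \eqref{eq:unif}.

\emph{Step 4: A bounded potential.} On $J_t$, start from $\tth(t)$, take a gradient step of size $1/L$ in coordinate $j^*$, and add $X_j(t)$ to each newly frozen coordinate. The resulting point is feasible for $\Phi_{t+1}$, so
\[
\Phi_{t+1}\le f_t-\frac{|\nabla_{j^*}F(\tth(t))|^2}{2L}+C\lambda_t\psi_t .
\]
Strong convexity gives $\Phi_t\ge f_t-g_r(t)/(2\mu)$ and $\norm{\nabla_{\Q(t)}F(\tth(t))}^2\ge2\mu f_t-g_r(t)$. Apply \eqref{eq:unif} and then \eqref{eq:growth}:
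\[
\E[Z_{t+1}\Phi_{t+1}-Z_t\Phi_t]\preceq
\Big(\frac{1-1/(\kappa q)}{1-\beta}-1+o(1)\Big)\E[Z_tf_t;J_t]+C\,\E[Z_tg_r(t);J_t].
\]
Since $\beta<1/(\kappa q)$, the bracket is eventually below $-2c_1$ for some $c_1>0$.

Next, we have
\[
Z_{t+1}f_{t+1}-Z_tf_t\le\bm1_{J_t}Z_{t+1}f_t+\bm1_{J_t}Z_{t+1}|f_{t+1}-f_t|+Z_t(f_{t+1}-f_t).
\]
By \eqref{eq:holder} and \eqref{eq:J}, the middle term has mean $O(t^{\varsigma-a-3(1-\delta)/4})$, which is summable. Applying \eqref{eq:growth} and \eqref{eq:desc} to the other two terms gives
\[
\E[Z_{t+1}f_{t+1}-Z_tf_t]\preceq2\,\E[Z_tf_t;J_t]-\tau\eta(t)\,\E[Z_tg_k(t)].
\]
By Lemma~\ref{lem:sel}(b), as in the analysis of cyclic coordinate descent \cite{beck},
\[
g_r(t)\le2\sum_{i=0}^{W-1}\big(g_k(t+i)+L^2\norm{\tth(t+i)-\tth(t)}^2\big).
\]
Put $U_t=\E[Z_t(\Phi_t+c_1f_t)]$ and $\Gamma_t=\E[Z_tg_k(t)]\le Ct^\varsigma$. These bounds, with \eqref{eq:J} and $Z_t\le Z_{t+i}$, give
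\[
U_{t+1}-U_t\preceq Ct^{-1+\delta}\sum_{i=0}^{W-1}\Gamma_{t+i}-c_1\tau\eta(t)\Gamma_t .
\]
Take also $\delta<1-a$, so that $t^{-1+\delta}=o(\eta(t))$, and sum up to $T-1$. The negative terms absorb all positive terms with index below $T$. The rest contribute $O(T^{-1+\delta+\varsigma})=O(1)$. Hence $\E[Z_Tf_T]\le C$.

On $\{\lambda_T\le\bar\lambda_T\}$ we have $Z_T\ge\bar\lambda_T^{-b}$, and the complement is negligible by Step~1. Thus $\E f_T=O(T^{-(1+a-\delta)b})$. Choose $b$ near $1/\kappa$ and $\delta$ small.
\end{proof}

\subsection{A Converse for Non-Increasing Learning Rates}

The factor $1/\kappa$ in Theorem~\ref{thm:mono} cannot be removed by tuning a non-increasing schedule. We use a permutation-invariant quadratic, a familiar type of test case for coordinate descent \cite{leewright}. With $\bar\theta=\frac1d\sum_j\theta_j$, let
\begin{equation}\label{eq:hard}
F(\tth)=\frac L2\norm{\tth-\bar\theta\bm1}^2+\frac{\mu d}2\,\bar\theta^{\,2}.
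\end{equation}

\begin{theorem}\label{thm:conv}
Suppose $(q+1)(\kappa-1)>4d$. Let every client have the loss \eqref{eq:hard} and use exact gradients. Let $k$, $\tau$, $M$, $N$, $G_0$, the power budget, the channel variances and the initial state be arbitrary. For every deterministic non-increasing sequence $\eta(t)\in(0,1]$,
\begin{equation}
\limsup_{T\to\infty}T^p\big(\E[F(\tth(T))]-F^*\big)=\infty
\qquad\text{for every }p>\frac{8d}{(q+1)(\kappa-1)-4d}.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $\E f_t=O(t^{-p})$. Put $\nu_0=2d/((q+1)(\kappa-1))$, so that $p>4\nu_0/(1-2\nu_0)$. We can choose $\nu_0<\nu<\nu'$ and $\delta,\vartheta,\epsilon>0$ such that
\begin{gather}
\nu'(1+2/p)<\vartheta<1/2,\qquad 2\nu'(2+\delta)<p,\qquad \nu(1+\delta)^3\le\nu',\label{eq:par1}\\
\Big(1-\frac1\kappa\Big)\Big(1+\frac{\nu(q+1)}{2d}\Big)>1+2\epsilon,\qquad 1-\frac1\kappa<1-2\epsilon.\label{eq:par2}
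\end{gather}
Also choose $\beta>0$ and $z\in(1,1+\beta)$ with $\beta/\ln z\le1+\delta$, and then $R_0$ with
\begin{equation}\label{eq:R0}
z^2\,\PP(R>R_0)\le\Big(1-\frac z{1+\beta}\Big)\PP(R\le R_0).
\end{equation}

\emph{Step 1: The dynamics.} By Lemma~\ref{lem:ch}(b), a selected coordinate receives
\begin{equation}\label{eq:dyn}
X_j(t)=Ru_j+\sqrt R\,s\,\zeta_j,\qquad u_j=\gamma_t\big(\rho_t\bar\theta(t)-\theta_j(t)\big).
\end{equation}
Here the $\zeta_j$ are independent standard normals, $s\ge c\eta(t)$ is $\F_t$-measurable, and
\[
\gamma_t=1-(1-L\eta(t))^\tau,\qquad \gamma_t\rho_t=(1-\mu\eta(t))^\tau-(1-L\eta(t))^\tau .
\]
The noise gives $\E f_{t+1}\ge c\eta^2(t)$, so
\begin{equation}\label{eq:eta}
\eta(t)\le Ct^{-p/2}.
\end{equation}
Hence $\rho_t\to1-1/\kappa$, and $L\eta(t)\le\gamma_t\le1$ for large $t$. If $\norm{\tth(t)}_\infty\le K\le1$, then $s\le C\eta(t)$ and $|u_j|\le CK\eta(t)$, with $C$ independent of $K$. Fix $K$ so small that this implies $R_0u_j^2\le s^2$.

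\emph{Step 2: A starting event.} For every large $t_0$, the event $\tth(t_0)\in(K/4,K/2)^d$ has positive probability. To see this, note that the new entries always have a positive joint density. So, with positive probability, the following holds until $t_0$. Each selected coordinate outside $(K/4,K/2)$ moves into this interval. Each selected coordinate inside it stays there and receives an entry smaller than all entries that predate the round. At most $d$ entries are of the first kind, so after a bounded time no initial entry is frozen. Within $W$ more rounds, every coordinate has been selected.

We condition on a history in this event, and let $T_*$ be the first $t\ge t_0$ with $\norm{\tth(t)}_\infty>K$. The expected total movement from $t_0$ to $T_*$ is at most $C\sum_{t\ge t_0}\eta(t)$. If $\sum_t\eta(t)<\infty$ and $t_0$ is large, then with probability at least $1/2$ this movement is at most $K/8$. All coordinates then stay above $K/8$ forever, contradicting $\E f_t\to0$. Therefore
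\begin{equation}\label{eq:io}
\eta(t)\ge t^{-1-\delta}\quad\text{for infinitely many }t.
\end{equation}

\emph{Step 3: There are few records.} From round $t_0$ on, reveal the entries one at a time, subcarrier by subcarrier. Call an entry a \emph{record} if it is below the current $q$-th smallest magnitude $\lambda$. Let $n$ count the records, and let $\Pi$ be the product of the $q$ smallest magnitudes. A record $X$ multiplies $z^n\Pi^\beta$ by $z(|X|/\lambda)^\beta$. We show that $z^n\Pi^\beta$, observed after each subcarrier, is a supermartingale until $T_*$.

Let $\pi(R)$ be the probability, given the past and $R$, that the next subcarrier produces at least one record. By \eqref{eq:dyn}, $|X_j|<\lambda$ means $|\zeta_j+\sqrt R\,u_j/s|<\lambda/(\sqrt R\,s)$. So $\pi(R)$ is non-increasing in $R$.

If $R\le R_0$, the mean of $X_j$ is at most its standard deviation in modulus, so $|X_j|$ has a non-increasing density. Given a record, its multiplier then has mean at most $z/(1+\beta)<1$. The multiplier of the whole subcarrier thus has mean at most $1-(1-\frac z{1+\beta})\pi(R_0)$. If $R>R_0$, this mean is at most $1+z^2\pi(R_0)$. By \eqref{eq:R0}, the average over $R$ is at most $1$.

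Let $n_t$ and $\Pi_t$ be the values at the start of round $t$. By Ville's maximal inequality, with probability at least $3/4$ we have $z^{n_{t+1}}\le4(\Pi_{t_0}/\Pi_{t+1})^\beta$ for all $t_0\le t<T_*$. By \eqref{eq:small}, with probability $1-O(t_0^{-\delta})$ the entries of every round $t\ge t_0$ exceed $x_t=\eta(t)t^{-1-\delta}$. The sequence $x_t$ is non-increasing and below $\lambda_0$ for large $t_0$, so then $\Pi_{t_0}/\Pi_{t+1}\le(\lambda_0/x_t)^q$. For large $t_0$, both events together give $n_{t+1}\le(1+\delta)^3q\ln(t/\eta(t))$.

Put $A=Ke^{-\nu}/8$, $\ell_t=Ae^{-\nu n_t/q}$ and $\phi_t=A\eta(t)^\vartheta$. By \eqref{eq:par1} and \eqref{eq:eta}, for large $t_0$ these events imply
\begin{equation}\label{eq:floor}
\ell_t\ge A(\eta(t)/t)^{\nu'}\ge\phi_t\qquad(t_0\le t<T_*).
\end{equation}

\emph{Step 4: The noise is small.} Let $\tilde X_j(t)=X_j(t)-\E[X_j(t)\mid\F_t]$ and $\gamma_{j,t}=\gamma_t\bm1\{j\in\Sk(t)\}$. We claim that, with probability tending to one as $t_0\to\infty$,
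\begin{equation}\label{eq:noise}
\Big|\sum_{i=t_1}^t\tilde X_j(i)\Big|\le\epsilon\phi_{t_1}+\epsilon\sum_{i=t_1}^t\gamma_{j,i}\phi_i
\qquad\text{for all }j\text{ and }t_0\le t_1\le t<T_* .
\end{equation}
Since $R$ has exponential tails, \eqref{eq:dyn} gives $\E[e^{\pm\chi\tilde X_j(i)}\mid\F_i]\le\exp(C\chi^2\eta(i)\gamma_{j,i})$ whenever $i<T_*$ and $0\le\chi\eta(i)\le c$. Take $\chi=c'\phi_{t_1}/\eta(t_1)$ with $c'$ small. As $\eta$ is non-increasing, $\chi\eta(i)\le c'\phi_i$ for $i\ge t_1$. The bound is then at most $\exp(\chi\epsilon\gamma_{j,i}\phi_i)$. By Ville's inequality, \eqref{eq:noise} fails for given $j$ and $t_1$ with probability at most
\[
2e^{-\chi\epsilon\phi_{t_1}}=2\exp\big(-c\,\eta(t_1)^{2\vartheta-1}\big).
\]
This is summable in $t_1$ by \eqref{eq:eta}, which proves the claim. Fix $t_0$ so large that \eqref{eq:floor} and \eqref{eq:noise} hold together with probability at least $1/2$, and that \eqref{eq:par2} holds with $\rho_t$ in place of $1-1/\kappa$ for $t\ge t_0$.

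\emph{Step 5: The frozen coordinates hold the model back.} On this event, we prove by induction on $t\ge t_0$ that
\begin{equation}\label{eq:ind}
\ell_t\le\theta_j(t+1)\le K\qquad\text{for all }j.
\end{equation}
Assume this for the earlier rounds, so that $t<T_*$ and every $\theta_j(t)\ge\ell_t$. A frozen coordinate holding the $i$-th record has not moved since that record, so its value is at least $Ae^{-\nu(i-1)/q}$. The same bound holds for coordinates frozen since $t_0$ if we number them $i=0,-1,\dots,1-q$, because $Ae^\nu<K/4$. The $q$ frozen coordinates have distinct numbers, all at most $n_t$. Their sum is therefore at least $\ell_t\sum_{i=1}^qe^{\nu i/q}\ge\ell_t(q+\nu(q+1)/2)$. By \eqref{eq:par2},
\begin{equation}\label{eq:target}
(1+2\epsilon)\ell_t\le\rho_t\bar\theta(t)\le(1-2\epsilon)K,
\end{equation}
and the same is true at all times from $t_0$ to $t$.

Fix $j$, and let $t_1$ be the last time in $[t_0,t]$ with $\theta_j(t_1)\ge(1+\epsilon)\ell_{t_1}$. It exists because $t_0$ qualifies. By \eqref{eq:dyn} and \eqref{eq:target},
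\[
\E[\theta_j(t_1+1)\mid\F_{t_1}]\ge(1+\epsilon)\ell_{t_1}+\epsilon\gamma_{j,t_1}\ell_{t_1},\qquad
\E[X_j(i)\mid\F_i]\ge\epsilon\gamma_{j,i}\ell_i\quad(t_1<i\le t).
\]
Adding these and using \eqref{eq:floor} and \eqref{eq:noise} gives $\theta_j(t+1)\ge\ell_{t_1}\ge\ell_t$.

For the upper bound, let $t_1$ be the last time in $[t_0,t]$ with $\theta_j(t_1)\le(1-\epsilon)K$. The two conditional means are now at most $(1-\epsilon)K-\epsilon\gamma_{j,t_1}K$ and $-\epsilon\gamma_{j,i}K$. Since $\phi_i\le K$, \eqref{eq:noise} gives $\theta_j(t+1)\le K$. This proves \eqref{eq:ind}, and $T_*=\infty$.

By \eqref{eq:io}, \eqref{eq:floor} and \eqref{eq:ind}, on an event of positive probability we have $f_{t+1}\ge\frac\mu2\ell_t^2\ge ct^{-2\nu'(2+\delta)}$ along a deterministic infinite sequence of times. Since $2\nu'(2+\delta)<p$, this contradicts $\E f_t=O(t^{-p})$.
\end{proof}

\noindent\textbf{Remark 4:} The cap in \eqref{eq:alpha} does not cause the slow rate. The proof uses it only to get $s\ge c\eta(t)$ in \eqref{eq:dyn}, which also implies \eqref{eq:small}. For $M\ge2$, take $F_m(\tth)=F(\tth)+c_m\langle\bm1,\tth\rangle$, with $\sum_mc_m=0$ and the $c_m$ not all zero. If $\eta(t)\le1/(\mu\tau)$, the interference term in Lemma~\ref{lem:ch}(b) supplies the same lower bound on $s$. Theorem~\ref{thm:conv} then holds with $G_0=0$ as well.

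\section{Discussion}

Let $p^*$ be the supremum of all $p$ for which some deterministic non-increasing learning rate gives a gap $O(T^{-p})$ on every instance satisfying Assumptions 1--4. When $(q+1)(\kappa-1)>4d$, Theorems~\ref{thm:mono} and~\ref{thm:conv} give
\[
\frac2\kappa\le p^*\le\frac{8d}{(d-r+1)(\kappa-1)-4d}.
\]
For example, with $r=0.9d$, a value used in \cite{source}, and $\kappa=1000$, we get $0.002\le p^*<0.084$. Flushes raise the exponent to $1$. The bounds on $p^*$ do not involve the number of antennas or the transmit power. Those resources improve the constant in Theorem~\ref{thm:flush} through $V$.

A flush needs no extra power or bandwidth, because \eqref{eq:alpha} restores the signal to its usual size. It does need a wide numerical range in the buffer, which can be handled by storing logarithms of magnitudes.

Our results are asymptotic in $T$, and the constants in $O(\cdot)$ depend on the instance. They do not predict behavior over short horizons, such as the $100$ rounds simulated in \cite{source}, and we report no experiments.

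\section{Conclusion}

Age-aware edge-blind OTA FL converges to the minimizer with its selection rule and receiver unchanged. Its speed depends on how often the buffer receives a record low value. Forcing such records through the learning rate gives the optimal order $1/T$. For non-increasing learning rates, the best exponent is $\Theta(1/\kappa)$ when $r/d$ is bounded away from one. Our two bounds on this exponent differ by a factor that tends to $4d/(d-r+1)$ as $\kappa$ grows, and its exact value remains open.

\end{document}
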